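# Efficient Spectrum Sharing in Robust Stackelberg Games with Many Leaders and One Sufficiently Coupled Follower

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a power control game on a divisible band. Any number of selfish leaders compete for throughput under sum-power constraints, and one follower water-fills against them. Each leader guards against an interval error in its gain to the follower, and the follower guards against a relative error in its observed interference. Normalized gains and noise profiles lie in $[1/\Gamma,\Gamma]$, and no leader has more than $\Gamma$ times the follower's power.

Suppose that the worst-case product of the two cross gains between each leader and the follower is at least $1/2$. We prove that every pure equilibrium is then within a factor $10\Gamma^3$ of the best sum rate achievable by treating interference as noise. Above a signal-to-noise ratio (SNR) that depends only on $\Gamma$, every pure equilibrium is exactly a frequency-division allocation and is within an additive constant of that optimum. Both statements fail if $1/2$ is replaced by any smaller number.

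Existence depends on uncertainty. For fading with bounded density, or for generic subchannel gains, an equilibrium exists at high SNR whenever the leaders' uncertainty bounds are positive. Without uncertainty, a family of such fading channels has no pure equilibrium at high SNR.

**Index Terms:** Interference channel, price of anarchy, robust game theory, Stackelberg game, water-filling.

## I. Introduction

Power control games describe how selfish links divide a common band without a spectrum manager. When each link water-fills against the interference it measures [1], the outcome can be very poor. In a flat channel, it is an equilibrium for all links to spread over the whole band. The sum rate then stays bounded as the noise vanishes, although frequency division would make it grow without bound [2].

The usual remedies add something to the game: repetition and punishment [2], interference prices [3], bargaining [4], or redesigned utilities [5]. Efficient equilibria are also known for the fading multiple-access channel [6], and for two users who may choose their coding schemes [7].

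Hierarchy is another candidate. Su and van der Schaar [8] showed that a leader who anticipates a water-filling follower can improve the rates of both. Parsaeefard, van der Schaar and Sharafat [9] introduced the robust Stackelberg equilibrium (RSE), in which followers have noisy observations and leaders are unsure of their gains to the followers. They compared it with the nominal Stackelberg equilibrium (NSE) through first-order expansions. However, they treat sum-power constraints only by simulation. For several leaders they assume cooperation, and give a heuristic when those leaders are uncertain.

The closest work to ours is by Ren, Wong and Hou [10]. Their second-order condition for a single leader says that, on a subcarrier shared with a follower, the product of the cross gains is at most $1/(2+\mathrm{SINR})$. The constant $1/2$ is therefore already visible there. They conjecture that a leader tends to own the subcarriers it uses, and report near-optimal simulations for a different, all-leader solution concept. Hierarchy is also known to separate users who maximize energy efficiency [11], [12], but such users want only one carrier in the first place. None of these works bounds the inefficiency of all equilibria among competing rate-maximizing leaders. Moreover, multi-leader games need not have an equilibrium [13].

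This leaves three questions. 1) Can hierarchy alone make every equilibrium efficient when the leaders compete? 2) Which channel condition does this require? 3) When does an equilibrium exist, and what part does uncertainty play?

We answer them for one follower, a divisible band, pure strategies, and the boundedness assumptions A1 and A2 below.

- If each leader's cross-gain product with the follower is at least $1/2$, the loss at any equilibrium is a bounded factor at every SNR. At high SNR every equilibrium is orthogonal and the factor tends to one, uniformly in the number of leaders (Proposition 1).
- The constant $1/2$ cannot be lowered (Proposition 2).
- For regular channels satisfying the same condition, any positive uncertainty of the leaders gives an equilibrium at high SNR (Proposition 3). The nominal game can have none (Proposition 4).

The mechanism is that the follower's water level acts as a price of spectrum. A leader obtains a clean piece of the band by transmitting just enough power to drive the follower out of it. At high SNR this is a better use of power than interfering with another leader.

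Section II gives the system model and Section III the uncertain parameters. Section IV states the main results. Section V solves flat channels in closed form, and Section VI concludes. Proofs are in the appendices.

## II. System Setup

### A. Network model

The band is $\mathcal K=[0,1]$ with Lebesgue measure $|\cdot|$. This covers frequency-selective channels, ergodic fading, and finitely many subchannels that can be subdivided in time or frequency. All functions are measurable, and pointwise statements hold almost everywhere.

User $n\in\{0,1,\dots,N\}$ has a budget $P_n>0$ and chooses a power density from
$$\mathcal A_n=\Big\{a:\mathcal K\to[0,\infty)\ \Big|\ \int a\le P_n\Big\}.$$
The aggregate impact on user $n$ and its utility are
$$f_n=\sigma y_n+\sum_{m\ne n}x_{nm}a_m,\qquad v_n=\int\log\Big(1+\frac{a_n}{f_n}\Big).\tag{1}$$
Here $x_{nm}(k)=H_{nm}(k)/H_{nn}(k)$ is the normalized gain from transmitter $m$ to receiver $n$. The function $y_n$ is the normalized noise profile, and $\sigma>0$ is the noise level. Logarithms are natural.

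Let $P=\sum_{n=0}^N P_n$, and call $\rho=P/\sigma$ the SNR. The social utility is $\omega=\sum_{n=0}^N v_n$. Its supremum over all action profiles is $\omega^{OPT}$.

### B. Game formulation

Users $1,\dots,N$ are leaders and user $0$ is the follower. The leaders choose their actions simultaneously. The follower then observes $f_0$ and maximizes its own utility. Each leader anticipates this response and takes the other leaders' actions as fixed. Throughout, an equilibrium is a pure Nash equilibrium of the resulting game among the leaders.

## III. Uncertain Parameters

The uncertain parameters are those identified in [9], and players maximize their worst-case utilities [14].

### A. Noisy observation

The follower guards against all $\tilde f_0$ with $|\tilde f_0-f_0|\le\varepsilon f_0$ pointwise, where $0\le\varepsilon<1$. This region differs from the Euclidean ball used in [9]. The worst case is $(1+\varepsilon)f_0$, so the follower plays
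$$a_0=\big(\mu-(1+\varepsilon)f_0\big)^+,\qquad \int a_0=P_0.\tag{2}$$
The second equation determines the water level $\mu$ uniquely.

### B. Incomplete information set

Leader $n$ guards against all gains $\tilde x_{0n}$ with $|\tilde x_{0n}-x_{0n}|\le\delta_n$ pointwise. It uses nominal values for the other parameters. Put
$$h_n=(1+\varepsilon)(x_{0n}-\delta_n),\qquad \bar h_n=(1+\varepsilon)x_{0n},\qquad \zeta=(1+\varepsilon)\sigma y_0 .$$
The other leaders enter the problem of leader $n$ through
$$b_n=\zeta+\sum_{m\ne 0,n}\bar h_ma_m,\qquad I_n=\sigma y_n+\sum_{m\ne0,n}x_{nm}a_m .$$
Its robust utility is
$$u_n(a)=\inf_{\tilde x_{0n}}\int\log\Big(1+\frac{a}{I_n+x_{n0}z}\Big),\qquad z=\big(\mu-b_n-(1+\varepsilon)\tilde x_{0n}a\big)^+,\tag{3}$$
where $\mu$ is chosen so that $\int z=P_0$.

An RSE is a profile in which each leader's action $a_n$ maximizes $u_n$ over $\mathcal A_n$. Its social utility at the nominal gains is $\omega^{RSE}$. An NSE is an RSE with $\varepsilon=\delta_1=\dots=\delta_N=0$.

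We assume throughout that, for some $\Gamma\ge2$:

**A1)** The functions $x_{nm}$, $y_n$, $x_{0n}-\delta_n$, $\bar h_n$ and $(1+\varepsilon)y_0$ take values in $[1/\Gamma,\Gamma]$.

**A2)** $P_n\le\Gamma P_0$ for every leader $n$.

Then $h_n$ also takes values in $[1/\Gamma,\Gamma]$. When each leader's effective gain is $h_n$ or $\bar h_n$, integrating (2) gives
$$P_0\le\mu\le\Gamma(P+\sigma).\tag{4}$$

## IV. Robust Stackelberg Equilibrium

### A. Efficiency of every equilibrium

Our main condition is
$$\text{C1}:\qquad h_n\,x_{n0}\ge\tfrac12\quad\text{on }\mathcal K,\ \text{for every leader } n.$$
In the nominal game it reads $H_{0n}H_{n0}\ge\frac12H_{00}H_{nn}$. It does not involve the gains between leaders.

Fix the actions of the leaders other than $n$. Call a pair $(a,\mu)$ *admissible* for leader $n$ if $a\in\mathcal A_n$ and
$$b_n+h_na\ge\mu\ \text{ on }\{a>0\},\qquad \int_{\{a=0\}}(\mu-b_n)^+\ge P_0.\tag{5}$$
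Call it *tight* if the last inequality is an equality. Let $V_n(a)=\int\log(1+a/I_n)$.

**Lemma 1:**

1) If $(a,\mu)$ is admissible, the response $z$ in (3) is the same for all $\tilde x_{0n}$, and $az=0$. Hence $u_n(a)=V_n(a)$. If the pair is tight, $\mu$ is the water level.

2) Under C1, if $a\in\mathcal A_n$ belongs to no tight pair, then some tight pair $(a',\mu)$ has $V_n(a')>u_n(a)$.

*Proof:* See Appendix A.

Under C1, the best responses are therefore exactly the maximizers of $V_n$ over admissible pairs, or equivalently over tight pairs. In particular, no leader shares spectrum with the follower. The next result shows that the leaders also avoid each other when
$$\text{C2}:\qquad \rho>2\Gamma e^{24\Gamma^5}\big(\log(1+\Gamma\rho)+2\Gamma\big).$$
This holds for all $\rho$ above a threshold that depends only on $\Gamma$.

**Proposition 1:** Assume C1, and consider any RSE.

1) At every SNR, $\omega^{OPT}\le10\Gamma^3\,\omega^{RSE}$.

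2) If C2 holds, there is a partition $S_0,\dots,S_N$ of $\mathcal K$ such that, with $h_0=1$,
$$a_n=\frac{\mu-\zeta}{h_n}\,\mathbf 1_{S_n},\qquad\int a_n=P_n,\qquad n=0,\dots,N.\tag{6}$$
Moreover,
$$\omega^{OPT}-\omega^{RSE}\le2\Gamma+\log\frac{4\Gamma^4}{3},\qquad \omega^{RSE}\ge\log\Big(1+\frac{3\rho}{4\Gamma^3}\Big).\tag{7}$$

*Proof:* See Appendix B.

By (7), the price of anarchy is $1+O(1/\log\rho)$, with a constant that depends only on $\Gamma$. The nominal game is included. In (6), the follower's response and all the rates are the same for every joint realization of the uncertain gains.

### B. Sharpness of the coupling condition

**Proposition 2:** Let $0<\kappa<1/2$, $0\le\delta\le1$ and $N\ge1+2/(1-2\kappa)$. Take $\varepsilon=0$, and $P_n=y_n=1$ for all users. For leaders $n\ne m$, take
$$x_{nm}=1,\qquad x_{n0}=\kappa,\qquad x_{0n}=1+\delta,\qquad\delta_n=\delta .$$
Then A1 and A2 hold with $\Gamma=1/\kappa$, and $h_nx_{n0}=\kappa$. For every $\sigma>0$, the profile $a_1=\dots=a_N\equiv1$ is an RSE. It has $\omega^{RSE}\le2$, whereas $\omega^{OPT}\ge\log(1+\rho)$.

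*Proof:* See Appendix C.

Thus the worst-case price of anarchy at high SNR drops from infinity to one when the cross-gain product reaches $1/2$.

### C. Existence and the role of uncertainty

Regard the channel parameters as random variables on $\mathcal K$. Condition C3 is that one of the following holds.

- **C3a (fading):** For each leader $n$, the conditional law of $x_{0n}$ given $(y_0,y_n)$ has a uniformly bounded density.
- **C3b (subchannels):** $\mathcal K$ consists of finitely many intervals on which all $x_{0n}$ and $y_n$ are constant. Each $x_{0n}$ takes different values on different intervals.

**Proposition 3:** Assume C1, C3, and $\delta_n>0$ for every leader. With all other data fixed, an RSE exists for every sufficiently small $\sigma$.

*Proof:* See Appendix D.

The positivity of the uncertainty bounds cannot be dropped.

**Proposition 4:** Assume C1, $N\ge2$, and $\delta_n=0$ for every leader. Let $y_0$ be constant. Let the pairs $(x_{0n},y_n)$, $1\le n\le N$, be independent, each uniform on a nondegenerate rectangle. Then C3a holds, but for every sufficiently small $\sigma$ there is no equilibrium.

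*Proof:* See Appendix E.

With exact information, (6) leaves the follower on the verge of entering every leader's band. Each leader then faces different marginal terms for raising and for lowering the water level, and one of the two moves is profitable. An uncertain leader transmits with a safety margin, and the margin removes this kink.

**Remark 1:** An RSE of the form (6) remains an equilibrium if each leader also guards against errors in the other leaders' gains to the follower. Its equilibrium utility is unchanged, and the utility of a deviation can only fall.

## V. Illustrative Example

Let all gains and noise profiles be constant. With $h_0=1$, put
$$d=\sum_{m=0}^Nh_mP_m,\qquad\theta_n=\frac{h_nP_n}{d},\qquad p_n=\frac{P_n}{\theta_n}.\tag{8}$$
A *proportional profile* has $a_n=p_n\mathbf 1_{S_n}$ for a partition with $|S_n|=\theta_n$. This is the proportional sharing rule of [15] with bids $h_nP_n$, although no payment is made here.

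**Proposition 5:** Consider a flat channel satisfying C1.

1) Every proportional profile is an RSE if, for all leaders $n\neq m$,
$$\text{C4}:\qquad\Big(\log\Big(1+\frac{p_n}{\sigma y_n}\Big)-1\Big)\frac{h_nP_0}{P_0+h_nP_n}\ge\frac{h_m}{x_{nm}}.$$

2) Under C2, the RSEs are exactly the proportional profiles, and they are Pareto optimal among all action profiles. If also $h_ny_n$ is the same for $n=0,\dots,N$, then $\omega^{RSE}=\omega^{OPT}$.

*Proof:* See Appendix F.

Conditions for the Pareto optimality of frequency division under centralized control were studied in [16]. Here selfish play selects such a point.

The rate $\theta_n\log(1+P_n/(\theta_n\sigma y_n))$ increases with $\theta_n$. So, while A1, A2, C1 and C2 hold, (8) determines who pays for uncertainty. A larger $\varepsilon$ helps every leader and hurts the follower. A larger $\delta_n$ hurts leader $n$ and helps every other user. The effects on the follower and on the uncertain leader have the directions predicted in [9].

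### A. Practical remarks

A follower with a weak direct link satisfies C1 easily, and it needs no information about the leaders. With equal budgets, $\rho=(N+1)P_0/\sigma$, so C2 holds at any noise level once the network is large enough.

The constants in C2 are very conservative, and C4 is much milder. With equal budgets, $h_n=y_n=1$, and all gains into the leaders equal to $1/2$, C4 requires only $\rho\ge e^5-1$, about 22 dB.

The results do not cover indivisible subchannels, several followers, mixed strategies, or a Euclidean uncertainty region for the follower. Existence is not claimed outside Propositions 3 and 5.

## VI. Conclusion

Under A1 and A2, one water-filling follower whose cross-gain product with each leader is at least $1/2$ forces every pure equilibrium to be orthogonal and asymptotically optimal at high SNR. This needs no prices, repetition or change of utilities, and the constant $1/2$ is sharp. For the regular channels considered, the leaders' uncertainty guarantees an equilibrium at high SNR, while exact information can destroy it.

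## References

[1] W. Yu, G. Ginis and J. M. Cioffi, "Distributed multiuser power control for digital subscriber lines," *IEEE J. Sel. Areas Commun.*, vol. 20, 2002.

[2] R. Etkin, A. Parekh and D. Tse, "Spectrum sharing for unlicensed bands," *IEEE J. Sel. Areas Commun.*, vol. 25, 2007.

[3] J. Huang, R. A. Berry and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, 2006.

[4] A. Leshem and E. Zehavi, "Cooperative game theory and the Gaussian interference channel," arXiv:0708.0846.

[5] I. Bistritz and A. Leshem, "Game theoretic dynamic channel allocation for frequency-selective interference channels," arXiv:1705.02957.

[6] L. Lai and H. El Gamal, "The water-filling game in fading multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[7] R. A. Berry and D. N. C. Tse, "Shannon meets Nash on the interference channel," arXiv:1007.1756.

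[8] Y. Su and M. van der Schaar, "A new perspective on multi-user power control games in interference channels," *IEEE Trans. Wireless Commun.*, vol. 8, 2009.

[9] S. Parsaeefard, M. van der Schaar and A. R. Sharafat, "Robust Stackelberg game in communication systems," arXiv:1108.5025.

[10] J. Ren, K.-K. Wong and J. Hou, "Self-optimized OFDMA via multiple Stackelberg leader equilibrium," arXiv:1108.4723.

[11] M. Haddad, Y. Hayel and O. Habachi, "Hierarchy induces spectrum coordination in energy efficient multi-carrier power control game," arXiv:1207.5853v2.

[12] P. Wiecek, M. Haddad, O. Habachi and Y. Hayel, "Toward fully coordinated multi-level multi-carrier energy efficient networks," arXiv:1502.01157.

[13] J.-S. Pang and M. Fukushima, "Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games," *Comput. Manag. Sci.*, vol. 2, 2005.

[14] M. Aghassi and D. Bertsimas, "Robust game theory," *Math. Program.*, vol. 107, 2006.

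[15] F. Kelly, "Charging and rate control for elastic traffic," *Eur. Trans. Telecommun.*, vol. 8, 1997.

[16] Y. Zhao and G. J. Pottie, "Optimal spectrum management in multiuser interference channels," arXiv:1102.3758.

[17] A. Dvoretzky, A. Wald and J. Wolfowitz, "Relations among certain ranges of vector measures," *Pacific J. Math.*, vol. 1, 1951.

[18] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, 2008.

## Appendix A: Proof of Lemma 1

We use Lyapunov's theorem in the following form [17]. Given finitely many integrable functions $g_i$ on $T\subseteq\mathcal K$ and a function $t:T\to[0,1]$, there is a set $E\subseteq T$ with $\int_Eg_i=\int_Ttg_i$ for all $i$. Lyapunov's theorem was applied to spectrum management in [18].

1) Lower $\mu$ to a value $\mu'$ at which the pair is tight. For every $h\ge h_n$,
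$$(\mu'-b_n-ha)^+=(\mu'-b_n)^+\mathbf 1_{\{a=0\}}.$$
This function has integral $P_0$, so it is the follower's response.

2) Let $z$ and $\mu$ be the response and the level for the gain $h_n$. If $az=0$, then $(a,\mu)$ is tight. Hence $az>0$ on a set of positive measure.

On $T=\{z>0\}$, put $c=(\mu-b_n)/h_n$ and $t=a/c\in[0,1)$. Then $z=(1-t)h_nc$, and C1 gives
$$\log\Big(1+\frac a{I_n+x_{n0}z}\Big)\le\log\frac{2I_n+c+tc}{2I_n+c-tc}\le t\log\Big(1+\frac c{I_n}\Big).\tag{9}$$
The middle term equals $2\operatorname{artanh}\big(tc/(2I_n+c)\big)$. It is strictly convex on $0\le t\le1$ and agrees with the right side at both endpoints. This proves the second inequality, which is strict for $0<t<1$.

Apply Lyapunov's theorem to $c$, $h_nc$ and $\log(1+c/I_n)$. Set $a'=c\mathbf 1_E$ on $T$ and $a'=a$ elsewhere. Then $\int a'=\int a$ and
$$\int_{\{a'=0\}}(\mu-b_n)^+=\int_{T\setminus E}h_nc=\int_T(1-t)h_nc=P_0 .$$
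So $(a',\mu)$ is tight. By (9), $V_n(a')$ strictly exceeds the rate of $a$ at the gain $h_n$, which is at least $u_n(a)$. ∎

## Appendix B: Proof of Proposition 1

*Step 1: Bounds on the optimum.* Consider any profile, and a point where $A=\sum_{n=0}^Na_n>0$. Let $j$ be a user with the largest power there. For $m\ne j$ we have $a_m\le A/2$, so $f_m\ge A/(2\Gamma)$. Hence
$$\sum_{m\ne j}\log\Big(1+\frac{a_m}{f_m}\Big)\le\xi:=\frac{2\Gamma(A-a_j)}{A}\le2\Gamma.\tag{10}$$
User $j$ contributes at most $\log(1+\Gamma A/\sigma)$. Jensen's inequality, together with the separate bound $v_n\le\Gamma P_n/\sigma$, gives
$$\omega^{OPT}\le\min\{\Gamma\rho,\ \log(1+\Gamma\rho)+2\Gamma\}.\tag{11}$$

*Step 2: Taking spectrum from the follower.* Fix an RSE, with nominal response $a_0$ and level $\mu$. By Lemma 1, $(a_n,\mu)$ is tight for every leader, and no leader transmits on $S_0=\{a_0>0\}$. Put
$$d=\mu-\zeta,\qquad\bar d=P_0/|S_0|\le\mu,\qquad\Lambda=\log(1+\mu/\sigma).$$
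On $S_0$ we have $a_0=d$, $b_n=\zeta$ and $I_n\le\Gamma\sigma$.

For $0<t\le1/2$, choose $E\subseteq S_0$ with $|E|=t|S_0|$ and $\int_Ed=tP_0$. Let
$$\eta=2t\bar d,\qquad e=\Gamma(d+\bar d)\mathbf 1_E .$$
Then $b_n+h_ne\ge\mu+\eta$ on $E$, and
$$\int_{S_0\setminus E}(d+\eta)=(1-t)(1+2t)P_0\ge P_0.\tag{12}$$
Since $\log(1+s/\sigma)/s$ decreases in $s$,
$$\int e=2\Gamma tP_0,\qquad V_n(e)\ge t|S_0|\log(1+\bar d/\sigma)\ge tP_0\Lambda/\mu.\tag{13}$$

*Step 3: Part 1.* Take $t=P_n/(2\Gamma P_0)$, which is at most $1/2$ by A2. Then $(e,\mu+\eta)$ is admissible, so $v_n\ge P_n\Lambda/(2\Gamma\mu)$. For the follower, concavity gives
$$v_0\ge\int_{S_0}\log\Big(1+\frac d{\Gamma\sigma}\Big)\ge\frac{P_0\Lambda}{\Gamma\mu}.$$
Summing over users,
$$\omega^{RSE}\ge\frac{P\Lambda}{2\Gamma\mu}.\tag{14}$$
Let $\ell=\log(1+\Gamma+\Gamma\rho)>1$. By (4) and (14), $\omega^{RSE}\ge\rho\ell/\big(2\Gamma^2(1+\rho)\big)$. By (11), the ratio $\omega^{OPT}/\omega^{RSE}$ is at most $4\Gamma^3$ if $\rho\le1$. If $\rho\ge1$, it is at most $4\Gamma^2(1+2\Gamma)\le10\Gamma^3$.

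*Step 4: The form of each leader's action.* Assume C2. Since $\Lambda/\mu\ge1/(\sigma+\mu)=e^{-\Lambda}/\sigma$, inequality (14) gives $\omega^{RSE}\ge\rho e^{-\Lambda}/(2\Gamma)$. With (11) and C2, this yields
$$\Lambda>24\Gamma^5.$$
In particular, $\zeta\le\Gamma\sigma\le\mu/4$.

Fix a leader $n$. Let $S_n=\{a_n>0,\ b_n\le\mu/2\}$ and $c=(\mu-b_n)/h_n$. On $S_n$ we have $a_n\ge c\ge\mu/(2\Gamma)$. Hence $|S_n|\le2\Gamma^2P_0/\mu$ by A2. Put
$$w=P_n-\int_{S_n}c\ \ge0,$$
and suppose that $w>0$.

Reducing $a_n$ to $c\mathbf 1_{S_n}$ removes at most $w$ units of power. On $S_n$, the loss in $V_n$ per unit removed is at most $1/c\le2\Gamma/\mu$. On $\{a_n>0\}\setminus S_n$ we have $b_n-\zeta>\mu/4$, and so $I_n\ge\mu/(4\Gamma^2)$. The total loss is therefore at most $4\Gamma^2w/\mu$.

Now apply Step 2 with $t=w/(6\Gamma^3P_0)\le1/2$, and set
$$a'=(c+\Gamma\eta)\mathbf 1_{S_n}+e .$$
Its power is at most $P_n-w+4\Gamma^3tP_0+2\Gamma tP_0\le P_n$. By (12), the pair $(a',\mu+\eta)$ is admissible. By (13),
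$$V_n(a')-V_n(a_n)\ge\frac w\mu\Big(\frac{\Lambda}{6\Gamma^3}-4\Gamma^2\Big)>0,$$
a contradiction. Hence $w=0$, which forces $a_n=c\mathbf 1_{S_n}$ and $\int a_n=P_n$.

*Step 5: Part 2.* For distinct leaders $n$ and $m$, on $S_n\cap S_m$ we would have
$$b_n\ge\zeta+h_ma_m=\zeta+\mu-b_m>\mu/2,$$
contrary to the definition of $S_n$. So the sets are disjoint, and $b_n=\zeta$ on $S_n$. The follower is active wherever no leader is, because $\zeta<\mu$. This proves (6).

Finally, $\mu\ge\int d=\sum_{n=0}^N\int h_na_n\ge P/\Gamma$. At each point, the only active user has power at least $3\mu/(4\Gamma)$ and noise at most $\Gamma\sigma$. This gives the second bound in (7), and the first follows from (11). ∎

## Appendix C: Proof of Proposition 2

Let the other leaders play the constant $1$, and put $I=\sigma+N-1$ and $M=I+1+\kappa$. The function $z\mapsto\log(1+1/(I+\kappa z))$ is convex, and every response has $\int z=1$. Hence
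$$u_n(1)\ge\log\frac M{I+\kappa}.$$

Consider any deviation $a$, evaluated at the gain $h_n=1$. The response is $z=(s-a)^+$ for a constant $s$. Since $\int z=1$ and $\int a\le1$, we have $s\le2$. Put
$$q=a+\kappa z-1-\kappa,\qquad\hat q=\min\{q,1\}.$$
Then $\int q\le0$. Checking the cases $a\le s$ and $a>s$ gives
$$z=\frac{(s-1-\kappa-\hat q)^+}{1-\kappa}.$$
So $z$ is a Lipschitz function of $\hat q$, and $D=\int(z-1)^2$ satisfies $(1-\kappa)^2D\le\operatorname{Var}\hat q\le\int\hat q^2$.

Taylor's theorem gives
$$\log(M+q)\le\log M+\frac qM-\frac{\hat q^2}{2(M+1)^2},$$
$$-\log(I+\kappa z)\le-\log(I+\kappa)-\frac{\kappa(z-1)}{I+\kappa}+\frac{\kappa^2(z-1)^2}{2I^2}.$$
For $q>1$, the first inequality follows from the case $q=1$, because $q/M-\log(1+q/M)$ increases for $q>0$. Adding the two and integrating,
$$u_n(a)\le\log\frac M{I+\kappa}+\frac D2\Big(\frac{\kappa^2}{I^2}-\frac{(1-\kappa)^2}{(I+2+\kappa)^2}\Big).$$
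The last factor is negative because $(1-2\kappa)I\ge2>\kappa(2+\kappa)$. So the profile is an RSE.

Since $N\ge4$, its social utility is at most $N/(N-1)+1/N\le2$. Dividing the band equally among the users yields $\log(1+\rho)$. ∎

## Appendix D: Proof of Proposition 3

Let $\sigma\to0$ with the other data fixed. Put $L=\log(1/\sigma)$ and $\bar\mu=\Gamma(P+1)$. The symbols $O$ and $\Theta$, and the large constant $B$, are uniform in $\sigma$ and in the parameters below. For $\mu\in[P_0,\bar\mu]$, define
$$d=\mu-\zeta,\qquad c_n=\frac d{h_n},\qquad r_n=\log\Big(1+\frac{c_n}{\sigma y_n}\Big),\qquad\dot r_n=\frac{\partial r_n}{\partial\mu}.$$
For small $\sigma$, we have $P_0/2\le d\le\bar\mu$, $r_n=L+O(1)$ and $0<\dot r_n\le2/P_0$. Also, $r_n$ is concave in $\mu$.

*Step 1: Construction.* Let $Q=\max\{\Gamma,2/P_0\}\,\bar\mu/P_0$. For $\alpha_n,\beta_n\in[0,Q]$, define the index
$$J_n=\frac{r_n+\beta_nd}{c_n+\alpha_nd}=\frac{L}{\mu(1/h_n+\alpha_n)}+O(1).\tag{15}$$
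At fixed $(y_0,y_n)$, direct differentiation gives $\partial J_n/\partial h_n=\Theta(L)$, which is at least $1$ for small $\sigma$. Under C3a, $J_n$ therefore has a uniformly bounded density. Under C3b, (15) shows that $J_n$ ranks the intervals in the order of $h_n$ for all parameter values. In that case we break ties within an interval from left to right.

Let the leaders choose in the order $1,\dots,N$. Leader $n$ takes the highest-ranked part $S_n$ of the remaining band for which $\int_{S_n}c_n=P_n$. If the whole remainder costs less, it takes all of it. Let $S_0$ be what is left.

Each $\mathbf 1_{S_n}$ is continuous in $L^1$ as a function of $(\mu,\alpha,\beta)$. This follows by induction on $n$. Along a convergent sequence of parameters, pass to a subsequence on which the cutoffs converge. The ranking has no atoms, so the sets converge to a highest-ranked set of the required cost. That set is unique because $c_n>0$.

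With $\theta=\max\{|S_0|,P_0/\bar\mu\}$, consider the map
$$\mu\mapsto P_0+\int\zeta+\sum_{n\ge1}\int_{S_n}d,\qquad\alpha_n\mapsto\frac1\theta\int_{S_n}\frac1{h_n},\qquad\beta_n\mapsto\frac1\theta\int_{S_n}\dot r_n .$$
Since $\int_{S_n}d\le\Gamma P_n$, it sends $[P_0,\bar\mu]\times[0,Q]^{2N}$ continuously into itself. By Brouwer's theorem it has a fixed point.

At the fixed point, $\int_{S_0}d=P_0$. Hence $\theta=|S_0|>0$, and every leader spends its whole budget. Define the actions by (6). Each pair $(a_n,\mu)$ is tight. By Lemma 1, it remains to show that no tight pair is better.

*Step 2: Multipliers.* Fix a leader and drop its subscript. Let $F=S\cup S_0$. Let $\lambda=\Theta(L)$ be its cutoff, which under C3b is the value of $J$ on one interval. Put
$$\nu=\lambda\alpha-\beta=O(L),\qquad\phi=r-\lambda c-\nu d=(J-\lambda)(c+\alpha d).$$
Then $\phi\ge0$ on $S$ and $\phi\le0$ on $S_0$. The fixed-point equations give
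$$\int_S(\dot r-\lambda/h)+\nu|S_0|=0.\tag{16}$$
Outside $F$, another leader is active, so
$$I\ge\frac{P_0}{2\Gamma^2},\qquad b\ge\mu+\gamma,\qquad\text{where }\gamma=\frac{P_0\min_m\delta_m}{2\Gamma}>0.\tag{17}$$

Let $(a',\mu+\Delta)$ be tight. By (4), $P_0/2\le d+\Delta\le\bar\mu$. Define
$$S'=F\cap\{a'>0\},\qquad\chi=\mathbf 1_{S'}-\mathbf 1_S,\qquad w=P_n-\int_{S'}\frac{d+\Delta}h\ \ge0 .$$
Note that $\chi\phi\le0$ pointwise. Power above $(d+\Delta)/h$ on $S'$ earns a bounded rate per unit, and by (17) so does power outside $F$. Using the concavity of $r$ in $\mu$,
$$V(a')-V(a)\le\int\chi r+\Delta\int_{S'}\dot r+Bw.\tag{18}$$

*Step 3: The case $\Delta>\gamma$.* The budget gives $\int_{S'}c\le P_n\bar\mu/(\bar\mu+\gamma)$. So $\int\chi c$ is at most a negative constant. From $\phi=(L-\nu\mu)-\lambda c+O(1)$ and $\int\chi\phi\le0$, we get
$$(L-\nu\mu)\int\chi\le\lambda\int\chi c+O(1).$$
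The factor $L-\nu\mu$ is $O(L)$, and it is positive because $\phi\ge0$ on $S$. Since $\lambda=\Theta(L)$, the integral $\int\chi$ is also at most a negative constant. The right side of (18) equals $L\int\chi+O(1)$, which is negative for small $\sigma$.

*Step 4: The case $\Delta\le\gamma$.* By (17), the follower stays inside $F$. Let $\theta'=|F\setminus S'|$. Tightness and the definition of $w$ give
$$\theta'\ge P_0/\bar\mu,\qquad\int\chi d=\Delta\theta',\qquad\int\chi c=-w-\Delta\int_{S'}\frac1h.\tag{19}$$
Substitute $r=\phi+\lambda c+\nu d$ in (18), and use (19) and then (16). This yields
$$V(a')-V(a)\le\int\chi\phi-(\lambda-B)w+\Delta\int\chi\Big(\dot r-\frac\lambda h-\nu\Big).$$
For small $\sigma$, we have $\lambda\ge B$, so the middle term can be dropped.

Put $q=\dot r-r/d+Ld/\mu^2=O(1)$ and $G=\int|\chi\phi|$. The identity $\lambda/h+\nu=(r-\phi)/d$ and (19) give
$$
\begin{aligned}
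V(a')-V(a)&\le\int\chi\phi\,\frac{d+\Delta}d-\frac{L\theta'}{\mu^2}\Delta^2+\Delta\int\chi q\\
&\le-\frac GB-\frac{L\Delta^2}B+|\Delta|\,\Big|\int\chi q\Big|.
\end{aligned}\tag{20}
$$
We claim that
$$\Big|\int\chi q\Big|\le B\big(\sqrt G+|\Delta|\big).\tag{21}$$

Under C3a, the bounded density of $J$ gives $|\{|\phi|\le s\}|=O(s)$. Hence $(\int|\chi|)^2=O(G)$, and (21) follows.

Under C3b, on the cutoff interval $q=q_*d$ for a constant $q_*=O(1)$. On the other intervals, $|\phi|\ge1$ for small $\sigma$. Therefore $\int\chi(q-q_*d)=O(\min\{1,G\})=O(\sqrt G)$. By (19), $q_*\int\chi d=O(|\Delta|)$. This again gives (21).

Combining (20) and (21),
$$V(a')-V(a)\le\Big(\frac{B^3}4+B-\frac LB\Big)\Delta^2\le0$$
for small $\sigma$. ∎

## Appendix E: Proof of Proposition 4

We use the notation of Appendix D. Suppose that an equilibrium exists for a small $\sigma$. By Proposition 1, it has the form (6), and all its sets have positive measure. Now $d$ is constant, and $b_n=\mu$ on the other leaders' sets.

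*Step 1: Two cutoff rules for each leader.* Fix a leader, drop its subscript, and let $F=S\cup S_0$. Choose either $\tau=0$ or $\tau=1-|F|$. The second value is positive because $N\ge2$. Put
$$\theta=|S_0|+\tau,\qquad\alpha=\frac1\theta\int_S\frac1h,\qquad\beta=\frac1\theta\int_S\dot r,$$
and define $J$ by (15).

Let $S'\subseteq F$ and $\chi=\mathbf 1_{S'}-\mathbf 1_S$, with $s=\int|\chi|$ small. Set
$$\Delta=\frac{d\int\chi}{\theta-\int\chi},\qquad a'=\frac{d+\Delta}h\mathbf 1_{S'} .$$
Then $(d+\Delta)|F\setminus S'|+\tau\Delta=P_0$. Since $(1-|F|)\Delta^+\ge\tau\Delta$, the pair $(a',\mu+\Delta)$ is admissible whenever $a'$ meets the budget. At fixed $\sigma$, the changes in power and in rate are, respectively,
$$\int\chi(c+\alpha d)+O(s^2),\qquad\int\chi(r+\beta d)+O(s^2).\tag{22}$$

Suppose that $J<\lambda_0$ on $E\subseteq S$ and $J>\lambda_0$ on $E'\subseteq S_0$, for some $\lambda_0$ and sets of positive measure. Shrink one set until both have the same integral of $c+\alpha d$. Then shrink $E'$ slightly more. For $\chi=\mathbf 1_{E'}-\mathbf 1_E$, the first integral in (22) is now negative and the second is positive. By Lyapunov's theorem, we can scale both integrals and $s$ by the same arbitrarily small factor. This gives a profitable deviation, which is impossible.

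Hence there is a cutoff $\lambda=\Theta(L)$ such that $\phi=r-\lambda c-\nu d$ satisfies
$$\phi\ge0\ \text{on }S,\qquad\phi\le0\ \text{on }S_0,\qquad\text{where }\ \nu\theta=\int_S(\lambda/h-\dot r)>0.\tag{23}$$
The function $\phi$ depends smoothly on the leader's own pair $(h,y)$ and on no other random parameter. Its zero set is null, since $J$ has a density.

*Step 2: The two rules of leader 1 agree.* Let $\phi$ and $\phi'$ be the functions in (23) for leader 1 and the two values of $\tau$. The set $W=\{\phi\phi'<0\}$ is disjoint from $S_0\cup S_1$.

For $m\ge2$, let $Z_m$ be the set where the function of leader $m$ with $\tau=0$ is negative. It is disjoint from $S_m$. It contains $S_0$ up to a null set, so $|Z_m|>0$.

The set $W\cap Z_2\cap\dots\cap Z_N$ meets no member of the partition, so it is null. Independence now gives $|W|=0$.

*Step 3: Contradiction.* The function $\phi$ takes both signs, so it vanishes at an interior point of the rectangle of values of $(h_1,y_1)$. There $\partial\phi/\partial h_1>0$ and $\partial\phi/\partial y_1<0$. Its zero set thus contains an arc along which $h_1$ varies and across which $\phi$ changes sign.

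Since $|W|=0$, continuity forces $\phi'=0$ on this arc. But
$$\phi-\phi'=d\Big(\frac{\lambda'-\lambda}{h_1}+\nu'-\nu\Big),$$
so $\lambda=\lambda'$ and $\nu=\nu'$. By (23), $\theta=\theta'$. This is false, because the two values of $\tau$ differ. ∎

## Appendix F: Proof of Proposition 5

1) In a proportional profile, each leader's action is tight at the level $\mu=\zeta+d$. Let $(a',\mu+\Delta)$ be tight for leader $n$. Put
$$F=S_n\cup S_0,\qquad s=|F\cap\{a'>0\}|,\qquad w=\int_{\mathcal K\setminus F}a' .$$
The budget gives $s(d+\Delta)\le h_n(P_n-w)$.

If $\Delta\ge0$, then $s\le\theta_n-h_nw/d$. If $\Delta<0$, the follower stays inside $F$, so $(|F|-s)(d+\Delta)=P_0$ and
$$s\le|F|\,\frac{h_n(P_n-w)}{P_0+h_n(P_n-w)},\qquad|F|=\frac{P_0+h_nP_n}d .$$
In both cases,
$$\theta_n-s\ge\frac wd\cdot\frac{h_nP_0}{P_0+h_nP_n}.\tag{24}$$

By Jensen's inequality, the rate on $F$ is at most $\psi(s)=s\log(1+P_n/(s\sigma y_n))$. The function $\psi$ is increasing and concave, and $\psi'(\theta_n)\ge\log(1+p_n/(\sigma y_n))-1$. The rate outside $F$ is at most $(w/d)\max_{m\ne0,n}h_m/x_{nm}$, and is zero if $N=1$. By (24) and C4, the total is at most $\psi(\theta_n)=V_n(a_n)$.

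2) Under C2, equation (6) forces every RSE to be proportional. Also $\log\rho>24\Gamma^5$ and
$$\rho/\Gamma^3\le p_n/(\sigma y_n)\le\Gamma^3\rho.\tag{25}$$
In C4, the fraction on the left is at least $1/(2\Gamma)$, and the right side is at most $\Gamma^2$. So C4 holds, and every proportional profile is an RSE.

For optimality, put $\pi_n=1/(\sigma y_n+p_n)$ and
$$\ell_n=\max_{a\ge0}\Big\{\log\Big(1+\frac a{\sigma y_n}\Big)-\pi_na\Big\}.$$
The maximum is attained at $a=p_n$. By (25), $\ell_n\ge23\Gamma^5$ and $\ell_n\le2\ell_m$ for all $n,m$. Write $R_n=\log(1+a_n/f_n)$. We claim that every profile satisfies, pointwise,
$$\sum_{n=0}^N\frac{R_n-\pi_na_n}{\ell_n}\le1.\tag{26}$$

The claim is trivial where all powers vanish. Elsewhere, take $j$ and $\xi$ as in (10). It suffices to show that
$$R_j+2\xi-\pi_ja_j\le\ell_j .$$
This is immediate if $R_j\le\ell_j-4\Gamma$. Otherwise $g=a_j/f_j\ge8\Gamma^2e^{4\Gamma}$. Let $g_0=a_j/(\sigma y_j)\ge g$. From $f_j\ge\sigma y_j+\xi a_j/(2\Gamma^2)$, we get $g_0/g\ge1+4\xi e^{4\Gamma}$. Hence
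$$\frac{1+g_0}{1+g}\ge1+2\xi e^{4\Gamma}\ge e^{2\xi}.$$
Therefore $R_j+2\xi\le\log(1+g_0)\le\ell_j+\pi_ja_j$, which proves (26).

Integrating (26),
$$\sum_{n=0}^N\frac{v_n}{\ell_n}\le1+\sum_{n=0}^N\frac{\pi_nP_n}{\ell_n}.$$
Proportional profiles attain equality. They maximize a positively weighted sum of the rates, so they are Pareto optimal. If all $h_ny_n$ are equal, then all $\ell_n$ are equal, and these profiles maximize $\omega$. ∎
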